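\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib,fullpage}

\newcommand{\sm}{\mathfrak{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title[Consistency of ABC Empirical Likelihood]{On the Equivalence between Consistency of the Empirical Likelihood ABC Posterior and Consistency of its Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate Bayesian Computation (ABC) aims at the posterior of a parameter given a summary statistic. The empirical likelihood based procedure ABCel of Chaudhuri, Ghosh and Pham is known to be consistent when the limiting summary identifies the parameter and the simulated extremes are uniformly controlled. In this article we find a necessary and sufficient condition: ABCel is consistent if and only if its target posterior is, that is, if and only if some estimator based on the summary is consistent. With a fixed number of replications, the posterior sampled by the pseudo-marginal algorithm and the target even have the same asymptotically negligible sets. They therefore share all contraction rates and agree on consistency of model choice. The parameter space and the prior are arbitrary, and no identifiability, smoothness or asymptotic normality is assumed. The standardised summaries need bounded densities, a moment of order above one, and a limit with convex support. The equivalence is proved for a true value drawn from the prior and, under local conditions, for a fixed true value. For log-concave summaries we bound the ABCel error by the error of the target for any growing number of replications. Finally, we find the limit of the posterior when the parameter is not identified. The differential entropy term biases this limit, and reversing its sign removes the bias.
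\end{abstract}

\maketitle

\section{Introduction}
Many models used in science are easy to simulate but have no usable likelihood. Approximate Bayesian computation (ABC) handles such models by comparing an observed summary statistic with summaries simulated at trial values of the parameter. The object being approximated is the \emph{target posterior}, the conditional law of the parameter given the observed summary. A basic requirement on any approximation is that it should recover the parameter whenever the target does.

In this article we show that the ABCel procedure of \citet{CGP24} meets this requirement in considerable generality. ABCel forms an empirical likelihood \citep{Owen01} from $m$ replicated summaries, takes its $m$th root, and multiplies it by the exponential of an estimated differential entropy. In contrast to the method of \citet{MPR13}, it needs no analytic estimating equation.

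The standard consistency theorems for ABC rest on a common hypothesis: the normalised summary converges to a one-to-one function of the parameter. This is so for rejection ABC \citep{FMRR18,LF18} and for the synthetic likelihood of \citet{Wood10}, see \citet{FNDK23}. It is also so for the consistency theorem of \citet[Section 4.1]{CGP24}, which goes back to \citet{CGNP18}. Their discussion of large $m$ draws on the analysis of misspecified empirical likelihood by \citet{GC19}.

The target posterior does not need this hypothesis. It can choose between nested models, and it can learn components of the parameter which do not appear in the limit of the summary. \citet{MPRR14} describe when the target is consistent for model choice. We are not aware of a result showing that ABCel inherits such properties.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm on $\R^r$, $\Ball(z,\rho)$ for a closed ball, $\vol$ for Lebesgue measure and $v_r$ for the volume of the unit ball. The constants $c,C>0$ may change from line to line. The statement $Y_n=O_P(x_n)$ means that for each $\epsilon>0$ there is a $C$ with $\limsup_n P(Y_n>Cx_n)\le\epsilon$. Our argument has the following steps.

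\subsection{An auxiliary model.}
Averaged over the replications, the ABCel likelihood is an integrable function of the observed summary. Together with the prior it defines a joint measure for the parameter and the summary, and the averaged ABCel posterior is the exact posterior under this measure. Reading an ABC posterior as exact for a perturbed model is an idea of \citet{Wilk13}; see also \citet{FP12}.

\subsection{Comparison with the true model.}
The auxiliary model does not converge to the true one. We show, however, that the two are mutually contiguous in the sense of Le Cam \citep[Chapter 6]{vdV98}. This needs bounds on the exponential moments of the entropy estimator which are uniform in $m$ (Section \ref{sec:ent}), and two-sided bounds on the ABCel likelihood in terms of halfspace depth (Section \ref{sec:comp}). The comparison is made separately at each parameter value, which is why the geometry of the parameter space plays no role.

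\subsection{Connection to the known consistency theorem.}
Theorem \ref{thm:main} gives a necessary and sufficient condition in place of the sufficient conditions (A1)--(A3) of \citet{CGP24}. As in the theorem of \citet{Doob49}, the true value is drawn from the prior. Theorem \ref{thm:fixed} treats a fixed true value and gives an explicit necessary and sufficient replacement for their identifiability condition (A1). Theorem \ref{thm:oracle} allows $m$ to grow arbitrarily fast. Theorem \ref{thm:limit} finds what takes the place of the limiting point mass when the parameter cannot be learnt.

The two sets of regularity conditions are not nested. We assume bounded densities and slightly more than a first moment. On the other hand, the earlier proof shows that the likelihood vanishes identically away from the truth, and so needs the extremes to be controlled at all parameter values simultaneously. We use only the law of the summary at each single value. Section \ref{sec:ex} shows that our conditions on the moments, the scale and the support cannot be dropped.

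\section{ABC Empirical Likelihood Posterior}\label{sec:def}

\subsection{Setup}
Let $(\Theta,\dist)$ be a complete separable metric space carrying a prior probability $\pi$. At sample size $n$ the summary takes values in $\R^r$ and has a jointly measurable density $f_n(\cdot\mid\theta)$. The observed summary $s_o$ is generated at $\theta_o$. For each $\theta$, the replications $s_1(\theta),\dots,s_m(\theta)$ are i.i.d.\ from $f_n(\cdot\mid\theta)$. As a process in $\theta$ they are jointly measurable and independent of $(\theta_o,s_o)$. Their dependence across $\theta$ is arbitrary.

We choose measurable centres $\sm_n(\theta)\in\R^r$ and scales $\sigma_n(\theta)>0$, and write
\[
s_i(\theta)=\sm_n(\theta)+\sigma_n(\theta)\xi_i(\theta),\qquad s_o=\sm_n(\theta_o)+\sigma_n(\theta_o)\xi_o .
\]
The density of $\xi_i(\theta)$ is denoted by $g_{n,\theta}$. For constants $p>1$ and $B\ge1$, let $\G$ be the class of densities $g$ on $\R^r$ with
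\[
g\le B,\qquad \int|z|^pg(z)\,dz\le B^p .
\]

\subsection{Construction of the Posterior}
For $x=(x_1,\dots,x_m)\in(\R^r)^m$ and $y\in\R^r$ let
\[
\ell(y;x)=\max\Big\{\prod_{i=1}^m(mw_i)^{1/m}:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_ix_i=y\Big\},
\]
with $\ell=0$ outside the convex hull of the $x_i$. Then $0\le\ell\le1$. Let $\bar x$ be the mean of the $x_i$. If $y=t\bar x+(1-t)v$ with $t\in[0,1]$ and $v$ in the hull, there are feasible weights $w_i\ge t/m$, so that $\ell(y;x)\ge t$. In particular,
\begin{equation}\label{eq:ball}
\ell(y;x)\ge\frac{\rho}{\rho+|y-\bar x|}\quad\text{whenever the hull contains }\Ball(y,\rho).
\end{equation}

Let $\rho_{j,i}$ be the distance from $x_i$ to its $j$th nearest neighbour. Up to a non-random additive constant, which cancels from the posterior, the weighted Kozachenko--Leonenko estimator \citep{KL87,BSY19} is
\[
\hat H(x)=\sum_{j=1}^k\nu_jh_j,\qquad h_j=\frac1m\sum_{i=1}^m\log\frac{m\rho_{j,i}^r}{j}.
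\]
The order $k\le m/2$ and the weights may depend on $m$. We assume $\sum_j\nu_j=1$ and $\sum_j|\nu_j|\le L$ for a constant $L$. Non-negative weights have $L=1$.

For $\gamma\in[-1,1]$ put $\hat l_\theta(y)=\ell(y;s(\theta))\exp\{\gamma\hat H(s(\theta))\}$. The procedure of \citet{CGP24} is the case $\gamma=1$. We compare the three posteriors
\[
\Pi_n(d\theta)\propto f_n(s_o\mid\theta)\pi(d\theta),\qquad
\hat\Pi_n(d\theta)\propto\hat l_\theta(s_o)\pi(d\theta),\qquad
\bar\Pi_n(d\theta)\propto E[\hat l_\theta(s_o)\mid s_o]\,\pi(d\theta).
\]
The first is the target. The second is the ABCel posterior of the known consistency theorem. The third, the \emph{averaged} ABCel posterior, is the stationary law of $\theta$ when $\hat l_\theta(s_o)$ is used in a pseudo-marginal sampler \citep{AR09}. If a normalising constant is zero or infinite, we assign the value one to every set. Thus a statement that a posterior mass tends to zero includes the statement that the posterior is well defined with probability tending to one.

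\subsection{Differential Entropy Estimation}\label{sec:ent}
The estimator enters the posterior through its exponential, so bounds on its bias and variance \citep{SP16,BSY19} are not enough for us. The next bound requires no smoothness and is uniform in $m$ and $k$. The proofs of all lemmas and theorems are in the Appendix.

\begin{lemma}\label{lem:ent}
Let $\xi=(\xi_1,\dots,\xi_m)$ be i.i.d.\ from $g\in\G$. If $a\ge1$ and $m\ge3(r+1)La$, then $E\,e^{a|\hat H(\xi)|}\le C$, where $C$ depends only on $a,r,B,L$.
\end{lemma}

From now on we take
\[
m>m_0:=3(r+1)Lp/(p-1).
\]

\section{Comparison of the ABCel Likelihood with the True Likelihood}\label{sec:comp}
For an i.i.d.\ sample $\xi$ of size $m$ from $g$, define
\[
U_g(z)=\ell(z;\xi)e^{\gamma\hat H(\xi)},\qquad u_g(z)=EU_g(z),\qquad
q_g(z)=\inf_{|v|=1}P\{\langle v,\xi_1-z\rangle\ge0\}.
\]
The function $q_g$ is the halfspace depth of \citet{Tukey75}. \citet{HLO23} show that it governs whether a random convex hull contains $z$. The following lemma carries this connection over to the ABCel likelihood.

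\begin{lemma}\label{lem:depth}
The following hold with constants which do not depend on $g\in\G$, $z$ or $m$.
\begin{itemize}
\item[(a)] If $a>1$ and $m\ge3(r+1)La$, then $u_g(z)\le C\min\{1,mq_g(z)\}^{1-1/a}$.
\item[(b)] For each $t>0$ there is a $c>0$ such that $q_g(z)\ge t$ implies $u_g(z)\ge c$.
\item[(c)] For all $t,\epsilon>0$ there are $c>0$ and $m_1$ such that $q_g(z)\ge t$ and $m\ge m_1$ imply $P\{U_g(z)<c\}\le\epsilon$.
\end{itemize}
\end{lemma}

We also need to know that $u_g$ depends continuously on $g$, and that a draw from $g$ seldom has small depth.

\begin{lemma}\label{lem:cont}
For fixed $m$, the map $g\mapsto u_g$ from $(\G,\|\cdot\|_1)$ to $L^1(\R^r)$ is bounded and continuous.
\end{lemma}

\begin{lemma}\label{lem:rare}
As $t\downarrow0$, $\sup_{g\in\G}P\{q_g(\xi_1)<t\}\to0$.
\end{lemma}

\section{Properties of the ABC Empirical Likelihood Posterior}\label{sec:prop}

\subsection{Posterior Consistency}
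A posterior is called \emph{consistent} if, for every $\epsilon>0$, the mass it gives to $\{\theta:\dist(\theta,\theta_o)>\epsilon\}$ tends to zero in probability. We work under the conditions below.
\begin{itemize}
\item[(B1)] (Bounds) $g_{n,\theta}\in\G$ for all $n$ and $\theta$.
\item[(B2)] (Scale) Either $\sigma_n(\theta)$ does not depend on $\theta$, or $\gamma=-1$.
\item[(B3)] (Shape) For $\pi$-almost every $\theta$, $g_{n,\theta}$ converges in $L^1$ to a density $g_\theta$, and $\{g_\theta>0\}$ is convex up to a null set.
\end{itemize}
Nothing is assumed about the centres $\sm_n(\theta)$. Bounded variation of the scale with $\theta$ can be absorbed into $g_{n,\theta}$, so (B2) allows heteroscedastic summaries when $\gamma=1$. The convergence in (B3) need not be uniform in $\theta$. The limit may, for instance, be normal, exponential or Gumbel.

Put $z_\theta(y)=\{y-\sm_n(\theta)\}/\sigma_n(\theta)$ and $\mu_n(d\theta)=\sigma_n(\theta)^{-r}\pi(d\theta)$. Write $U_{n,\theta}$, $u_{n,\theta}$, $q_{n,\theta}$ for the quantities of Section \ref{sec:comp} formed from $\xi(\theta)$. A shift followed by a dilation by $\sigma$ leaves $\ell$ unchanged and adds $r\log\sigma$ to $\hat H$. Hence
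\begin{equation}\label{eq:scale}
\hat l_\theta(y)=\sigma_n(\theta)^{\gamma r}\,U_{n,\theta}(z_\theta(y)).
\end{equation}
Under (B2), the $\mu_n$-densities of $\Pi_n$, $\hat\Pi_n$, $\bar\Pi_n$ are therefore proportional to $g_{n,\theta}$, $U_{n,\theta}$, $u_{n,\theta}$, each evaluated at $z_\theta(s_o)$. On $\Theta\times\R^r$ define
\[
P_n(d\theta,dy)=g_{n,\theta}(z_\theta(y))\,\mu_n(d\theta)\,dy,\qquad
Q_n(d\theta,dy)=u_{n,\theta}(z_\theta(y))\,\mu_n(d\theta)\,dy .
\]
These are the true and the auxiliary model. By Lemma \ref{lem:cont}, $Q_n$ is finite.

Let $\theta_o\sim\pi$. By a \emph{random set} we mean $A_n=A_n(\theta_o,s_o)\subseteq\Theta$ with a jointly measurable indicator. Let $f_n(y)$ be the marginal density of $s_o$, and put
\[
\phi_n(\theta,y)=P\{\theta\in A_n(\theta_o,y)\mid s_o=y\}
\]
if $0<f_n(y)<\infty$, and $\phi_n=0$ otherwise. Writing $P_n\phi_n$ for $\int\phi_n\,dP_n$, we have $E\,\Pi_n(A_n)=P_n\phi_n$.

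\begin{lemma}\label{lem:transfer}
Assume (B1) and (B2), and let $\theta_o\sim\pi$ and $m=m_n\to\infty$. Then $\hat\Pi_n(A_n)$ and $\bar\Pi_n(A_n)$ are $O_P(Q_n\phi_n)$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3) and let $\theta_o\sim\pi$.
\begin{itemize}
\item[(a)] Fix $m>m_0$. For every sequence of random sets, $\bar\Pi_n(A_n)\to0$ in probability if and only if $\Pi_n(A_n)\to0$ in probability.
\item[(b)] If $\Pi_n(A_n)\to0$ in probability, there is a sequence $m_n^*\to\infty$ such that $\hat\Pi_n(A_n)\to0$ in probability whenever $m_n\to\infty$ and $m_n\le m_n^*$.
\item[(c)] The following are equivalent:
\begin{itemize}
\item[(i)] some, possibly randomised, estimator based on $s_o$ is consistent for $\theta_o$;
\item[(ii)] $\Pi_n$ is consistent;
\item[(iii)] $\bar\Pi_n$ is consistent for one, and then for every, fixed $m>m_0$;
\item[(iv)] $\hat\Pi_n$ is consistent for some sequence $m_n\to\infty$, and then for all sequences which diverge slowly enough.
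\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) says much more than (c). Taking $A_n=\{\theta:|\tau(\theta)-\tau(\theta_o)|>\epsilon_n\}$ shows that $\bar\Pi_n$ and $\Pi_n$ have the same contraction rates for every measurable functional $\tau$, without logarithmic loss. Taking $\tau$ to be a model index shows that one is consistent for model choice exactly when the other is. Also, a region computed from $s_o$ has $\bar\Pi_n$-mass tending to one if and only if it contains $\theta_o$ with probability tending to one.
\end{remark}

\subsection{Consistency at a Fixed Parameter Value}
Now fix $\theta_o$ and suppose the scale is common, so that we may take $\sigma_n\equiv1$. Define
\[
\Delta_n(\theta)=|\sm_n(\theta)-\sm_n(\theta_o)|,\qquad
\Theta_n(R)=\{\theta:\Delta_n(\theta)\le R\},\qquad
\lambda_n=\pi/\pi(\Theta_n(1)).
\]
In place of (B3) we use two local conditions, similar to (A3) and (A4) of \citet{MPRR14}.
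\begin{itemize}
\item[(C1)] (Prior mass) For some $K$ and some $D\in[1,p)$, $0<\pi(\Theta_n(R))\le KR^D\pi(\Theta_n(1))$ for all $n$ and $R\ge1$.
\item[(C2)] (Positivity) For each $R$, $\displaystyle\lim_{t\downarrow0}\limsup_n\sup_{\theta\in\Theta_n(R)}\vol\{|z|\le R:g_{n,\theta}(z)<t\}=0$.
\end{itemize}
Condition (C2) holds if, uniformly in $\theta$, $g_{n,\theta}$ approaches in $L^1$ a centred normal density whose covariance has eigenvalues in a fixed compact subset of $(0,\infty)$. Neither condition involves identifiability.

\begin{theorem}\label{thm:fixed}
Assume (B1), (C1) and (C2), and fix $m>3(r+1)Lp/(p-D)$. For non-random Borel sets $A_n$ the following are equivalent:
\begin{itemize}
\item[(i)] $\pi(A_n\mid\Theta_n(R))\to0$ for every $R\ge1$;
\item[(ii)] $\Pi_n(A_n)\to0$ in probability;
\item[(iii)] $\bar\Pi_n(A_n)\to0$ in probability.
\end{itemize}
In that case there are $R_n\to\infty$ with $\lambda_n(A_n\cap\Theta_n(R_n))\to0$. For any such $R_n$, $\hat\Pi_n(A_n)\to0$ in probability whenever $m_n\to\infty$ and $m_n\le R_n^\beta$ for some $\beta<p-D$.
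\end{theorem}

The part of this theorem which concerns only the target follows the marginal likelihood bounds of \citet{MPRR14}. The statements on ABCel are the new ones.

\begin{remark}
Thus $\bar\Pi_n$ is consistent at $\theta_o$ if and only if $\pi(\cdot\mid\Theta_n(R))$ converges weakly to $\delta_{\theta_o}$ for every $R\ge1$. Condition (A1) of \citet{CGP24} requires $\sm_n/b_n\to\sm$ uniformly for some $b_n\to\infty$, with $|\sm(\theta)-\sm(\theta_o)|>\delta(\epsilon)>0$ whenever $\dist(\theta,\theta_o)>\epsilon$. It is a special case, since then $\{\dist(\theta,\theta_o)>\epsilon\}$ is eventually disjoint from $\Theta_n(R_n)$ with $R_n=\delta(\epsilon)b_n/2$.
\end{remark}

\subsection{Behaviour with a Growing Number of Replications}
The sequence $m_n^*$ in Theorem \ref{thm:main} is not explicit. For unimodal summaries it can be read off from the accuracy of the target.

\begin{theorem}\label{thm:oracle}
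Assume (B2), and assume (B1) for every $p$, with $B$ depending on $p$. Suppose all the sets $\{g_{n,\theta}>t\}$ are convex. Let $\theta_o\sim\pi$, let $A_n$ be random sets and put $\delta_n=E\,\Pi_n(A_n)$. Then for every sequence $m_n\to\infty$ and every $\eta\in(0,1)$,
\[
\hat\Pi_n(A_n)+\bar\Pi_n(A_n)=O_P\big(m_n\delta_n^{1-\eta}\big).
\]
\end{theorem}

\begin{remark}\label{rem:exp}
All moments of a log-concave law are controlled by its first \citep{Borell74}, so the theorem covers log-concave densities in $\G$. If $\delta_n\to0$, any $m_n\le\delta_n^{-\beta}$ with $\beta<1$ is admissible. Section \ref{sec:sharp} shows that this fails for every $\beta>1$.
\end{remark}

\subsection{The Limit without Identifiability}
When the target is not consistent, it is natural to ask where the posteriors go.

\begin{theorem}\label{thm:limit}
Assume (B1) and (B3) with $\sigma_n\equiv1$ and $\sm_n=b_n\sm$, where $b_n\to\infty$. Suppose that $\sm$ is measurable and that $\sm(\theta)$ has a Lebesgue density under $\pi$. Fix $m>m_0$, let $\theta_o\sim\pi$ and put $W(\theta)=\int u_{g_\theta}(z)\,dz$. Then for every Borel set $A$, in probability,
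\[
\Pi_n(A)\to\pi\{A\mid\sm=\sm(\theta_o)\},\qquad
\bar\Pi_n(A)\to\frac{E_\pi[W1_A\mid\sm=\sm(\theta_o)]}{E_\pi[W\mid\sm=\sm(\theta_o)]} .
\]
If the $g_\theta$ are dilations of a single density and $H(\theta)$ is the differential entropy of $g_\theta$, then $W(\theta)\propto e^{(1+\gamma)H(\theta)}$.
\end{theorem}

If $\sm$ is one-to-one, both limits equal $\delta_{\theta_o}(A)$. In general, for a scale family, the choice $\gamma=1$ tilts the correct limit by $e^{2H(\theta)}$, whereas $\gamma=-1$ reproduces it.

\section{Illustrative Examples}\label{sec:ex}
Unless stated otherwise, priors are uniform and $\gamma=1$.

\subsection{Consistency without a one-to-one limit}
Let $\Theta=[-1,1]^2$, with standard normal errors and
$\sm_n(\theta)=(n^{1/2}\theta_1,\ n^{1/2}\theta_1^2+n^{1/4}\theta_2)$.
No finite limit of $\sm_n/b_n$ depends on $\theta_2$, so (A1) fails. The estimators $\hat\theta_1=n^{-1/2}s_{o,1}$ and $\hat\theta_2=n^{-1/4}(s_{o,2}-n^{1/2}\hat\theta_1^2)$ have errors $O_P(n^{-1/2})$ and $O_P(n^{-1/4})$. By \eqref{eq:est} below and Theorem \ref{thm:main}(a), $\bar\Pi_n$ contracts at these two rates.

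For nested models, let $\Theta$ consist of $[-1,1]$ and an isolated point $*$ of prior mass $1/2$. The summary is $N(n^{1/2}\theta,1)$ on the interval and $N(0,1)$ at $*$. Again (A1) fails. At $\theta_o=*$ we have $\pi(\Theta_n(R))\ge1/2$ and $\pi(\Theta_n(R)\setminus\{*\})\le Rn^{-1/2}$. By Theorem \ref{thm:fixed}, ABCel selects the smaller model.

\subsection{The sign of the entropy term}
Let the data be i.i.d.\ $N(\alpha,\tau^2)$ with $(\alpha,\tau)\in[-1,1]\times[1,2]$, and let the summary be $n^{1/2}$ times their mean. By Theorem \ref{thm:limit}, the target distribution of $\tau$ tends to the uniform prior. The averaged ABCel posterior of $\tau$ tends to the law with density proportional to $\tau^2$.

When scales differ in order of magnitude the effect is more severe. Let $\Theta=\{0,1\}$. The data are i.i.d.\ $N(0,1)$ if $\theta=0$, and form a random walk with $N(0,1)$ steps if $\theta=1$. The sample mean is centred normal with $\sigma_n(0)=n^{-1/2}$ and $\sigma_n(1)\sim(n/3)^{1/2}$. The estimator $1\{|s_o|>1\}$ is consistent, so Theorem \ref{thm:main} gives consistency for $\gamma=-1$. Now let $\gamma=1$ and $\theta_o=0$. Then $z_1(s_o)\to0$ in probability. By \eqref{eq:scale} and Lemmas \ref{lem:ent} and \ref{lem:depth}, the posterior odds of $0$ against $1$ are $O_P(1/n)$, both for $\bar\Pi_n$ and, if $m_n\to\infty$, for $\hat\Pi_n$. ABCel converges to the wrong model, and (B2) cannot be dropped.

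\subsection{Convexity of the support}
Let $\Theta=\{0,1\}$. For every $n$, the summary is uniform on $[-1,1]$ if $\theta=0$ and uniform on $\{2\le|z|\le3\}$ if $\theta=1$. The target equals $\delta_{\theta_o}$. Every point of $[-1,1]$ has depth $1/2$ under $\theta=1$, so Lemma \ref{lem:depth} gives $\bar\Pi_n(\{1\})\ge c$ when $\theta_o=0$.

\subsection{A bounded first moment is not enough}
Let $r=k=1$, $\Theta=[-1,1]$, $\sm_n(\theta)=n\theta$, $\sigma_n\equiv1$, and fix $m\ge3$. With $Z_i$ standard normal, let $\xi_i=nZ_i$ with probability $1/n$ and $\xi_i=Z_i$ otherwise. Then (B1) holds with $p=1$, (B2) and (B3) hold, and $s_o/n$ is consistent.

Let $J$ count the inflated replications and let $M=\max_i|Z_i|$. Here $e^{\hat H}=m\prod_i\rho_{1,i}^{1/m}$. Hence $U(z)$ is at most $2mM1\{|z|\le M\}$ if $J=0$, at most $2mMn^{1/m}$ if $J=1$, and at most $2mMn$ if $J\ge2$. The last two cases have probabilities $O(n^{-1})$ and $O(n^{-2})$, so $\int u(s_o-n\theta)\pi(d\theta)\le Cn^{-1+1/m}$.

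Now let $n\ge8$ and $n/4\le|z|\le3n$. With probability at least $c/n$, one replication has the sign of $z$ and modulus in $[4n,5n]$, while the others lie in $[-1,1]$ at mutual distances at least $1/m$. Then $e^{\hat H}\ge cn^{1/m}$, and \eqref{eq:ball} with $\rho=n/8$ gives $\ell\ge1/65$. Thus $u(z)\ge cn^{-1+1/m}$. Whenever $|\xi_o|\le n/4$, it follows that $\bar\Pi_n\{|\theta-\theta_o|\ge1/2\}\ge c$. So Theorem \ref{thm:main} is false for $p=1$.

\subsection{The number of replications}\label{sec:sharp}
Let $\Theta=\{0,1\}$ and $\sm_n(\theta)=n\theta$, with standard exponential errors. For $A_n=\{\theta\ne\theta_o\}$, Bayes' rule gives $\delta_n=1/(1+e^n)$. Take $m_n=\lfloor e^{\beta n}\rfloor$ with $\beta>1$. On the event $\theta_o=1$ we have $s_o=n+O_P(1)$. The replications at $\theta=0$ have mean $1+o_P(1)$ and maximum $\beta n+O_P(1)$. The observation preceding \eqref{eq:ball} gives $\ell(s_o;s(0))\ge1-1/\beta-o_P(1)$. Since $\ell\le1$ and both entropy estimates are $O_P(1)$, $\hat\Pi_n(A_n)$ does not tend to zero. The exponent in Remark \ref{rem:exp} is therefore the best possible.

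\section{Discussion}
Under mild conditions on the shape of the summaries, ABCel learns whatever can be learnt from them, and its averaged version does so at the rate of the target with a fixed number of replications. Whether ABCel is consistent is then a question about the summary alone.

Contiguity does not give calibration at a fixed credible level, and Theorem \ref{thm:limit} shows that the two posteriors can have different limits. That theorem and the random walk example both favour subtracting the entropy estimate rather than adding it. We have not tried to minimise $m_0$. Lattice-valued summaries, and summaries whose dimension grows with $n$, are not covered.

\appendix

\section{Proofs of Results in Sections \ref{sec:def} and \ref{sec:comp}}
We use repeatedly that $E|\xi_1|\le B$ for $g\in\G$.

\medskip
\noindent{\it Proof of Lemma \ref{lem:ent}.}
Put $b=aL\ge1$. By convexity, $e^{a|\hat H|}\le\sum_j(|\nu_j|/\|\nu\|_1)e^{b|h_j|}$. It is enough to bound $Ee^{bh_j}$ and $Ee^{-bh_j}$ uniformly in $j\le m/2$.

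\emph{Positive moments.} Let $O_i$ be the open ball with centre $\xi_i$ and radius $\rho_{j,i}/2$. No point lies in $j+1$ of these balls. Otherwise, if $O_i$ were the largest of them, the other $j$ centres would be at distance less than $\rho_{j,i}$ from $\xi_i$. So the finite measure $\omega(dx)=(1+|x|)^{-r-1}dx$ satisfies $\sum_i\omega(O_i)\le j\,\omega(\R^r)$.

Let $G=\prod_i(1+|\xi_i|)^{1/m}$ and let $T$ be the $(j+1)$th smallest of the $|\xi_i|$. Then $\rho_{j,i}\le|\xi_i|+T$. At least $m/2$ points have norm $T$ or more, so $1+T\le G^2$. Hence $1+|x|\le2(1+|\xi_i|)G^2$ on $O_i$, and
\[
\frac{m\rho_{j,i}^r}{j}\le C\,\frac{m\,\omega(O_i)}{j}\,(1+|\xi_i|)^{r+1}G^{2(r+1)} .
\]
Take geometric means over $i$, and bound the geometric mean of $m\omega(O_i)/j$ by its arithmetic mean. This gives $e^{h_j}\le CG^{3(r+1)}$. With $t=3(r+1)b\le m$, independence and Jensen's inequality give
\[
EG^t=\{E(1+|\xi_1|)^{t/m}\}^m\le(1+B)^t .
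\]

\emph{Negative moments, $j\ge2b$.} Let $X_i=mBv_r\rho_{j,i}^r/j$. A union bound gives
\[
P(X_i\le t)\le\binom{m-1}{j}(tj/m)^j\le(et)^j .
\]
Thus $P\{(eX_i)^{-b}>x\}\le x^{-2}$ for $x\ge1$, and $EX_i^{-b}\le2e^b$. The inequality of the means yields $Ee^{-bh_j}\le2(eBv_r)^b$.

\emph{Negative moments, $j<2b$.} Here $h_j\ge h_1-\log(2b)$, so it suffices to treat $j=1$. Put
\[
X_i'=\min\Big\{1,\ mBv_r\min_{l<i}|\xi_i-\xi_l|^r\Big\},
\]
with $X_1'=1$, and define $X_i''$ in the same way with $l>i$. Then $mBv_r\rho_{1,i}^r\ge X_i'X_i''$. For $t<1$ we have $P(X_i'\le t\mid\xi_1,\dots,\xi_{i-1})\le t$. Since $2b/m\le1/3$, successive conditioning gives
\[
E\prod_i(X_i')^{-2b/m}\le(1-2b/m)^{-m}\le e^{4b}.
\]
The same holds for $X_i''$. By the Cauchy--Schwarz inequality, $Ee^{-bh_1}\le(Bv_r)^be^{4b}$.\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem:depth}.}
If the hull contains $z$, every closed halfspace with $z$ on its boundary contains a sample point. So the hull contains $z$ with probability at most $\min\{1,mq_g(z)\}$. Part (a) follows from $\ell\le1$, H\"older's inequality and Lemma \ref{lem:ent}.

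Suppose $q_g(z)\ge t$. As $q_g(z)\le P(|\xi_1|\ge|z|)$, we have $|z|\le B/t$. With $R=5B/t$ it follows that $P(|\xi_1-z|>R)\le t/4$. Define $\rho$ by $2\rho B(2R)^{r-1}=t/4$. For each unit vector $v$, the set
\[
F_v=\{x:\ |x-z|\le R,\ \langle v,x-z\rangle\ge2\rho\}
\]
has probability at least $t-t/4-t/4=t/2$. Fix a $(\rho/R)$-net of the unit sphere, with $N$ points. If the sample meets $F_v$ for every $v$ in the net, then $\max_i\langle v',\xi_i-z\rangle\ge\rho$ for every unit vector $v'$. Therefore
\begin{equation}\label{eq:net}
P\{\text{the hull of $m$ points contains }\Ball(z,\rho)\}\ge1-Ne^{-mt/2}.
\end{equation}
Moreover $E|\bar\xi|\le B$ and $Ee^{|\hat H|}\le C$. Markov's inequality, \eqref{eq:ball} and \eqref{eq:net} prove (c).

For (b) we use the quantitative Steinitz theorem of \citet{BKP82}. It states that there is a $c_r>0$ with the following property: if the convex hull of a subset of $\R^r$ contains $\Ball(z,\rho)$, then the hull of at most $2r$ of its points contains $\Ball(z,c_r\rho)$. Choose $m_2\ge2r$ with $Ne^{-m_2t/2}\le1/2$. By \eqref{eq:net} for $m_2$ points and a union bound, the hull of $\xi_1,\dots,\xi_{2r}$ contains $\Ball(z,c_r\rho)$ with probability at least $\alpha=\frac12\binom{m_2}{2r}^{-1}$. Since $m>m_0>2r$, so does the hull of the whole sample. Outside an event of probability $\alpha/2$, both $|\bar\xi|$ and $|\hat H|$ are bounded by a constant. By \eqref{eq:ball}, $U_g(z)$ exceeds a positive constant with probability at least $\alpha/2$.\hfill$\square$

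\medskip
\noindent{\it Proof of Lemma \ref{lem:cont}.}
Let $V$ be the volume of the hull, so that $\|U_g\|_1\le Ve^{|\hat H|}$. By Carath\'eodory's theorem and Hadamard's inequality,
\[
V\le\sum_{|I|=r+1}\ \prod_{i\in I}(1+|\xi_i|).
\]
Independence gives $(EV^p)^{1/p}\le\{m(1+B)\}^{r+1}$. Take $a=m/\{3(r+1)L\}$ and $\zeta=1-1/p-1/a$. Then $\zeta>0$, because $m>m_0$. By H\"older's inequality and Lemma \ref{lem:ent}, $E[\|U_g\|_11_F]\le C_mP(F)^\zeta$ for every event $F$. In particular $\|u_g\|_1\le C_m$. Samples from $g$ and $g'$ can be coupled so as to differ with probability at most $m\|g-g'\|_1$. Hence $\|u_g-u_{g'}\|_1\le2C_m(m\|g-g'\|_1)^\zeta$.\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem:rare}.}
Divide $[-R,R]^r$ into $N^r$ cubes of diameter $h=2R\sqrt r/N$. Call a cube heavy if its probability is at least $t$, and let $S$ be the convex hull of the closed heavy cubes. Suppose $\Ball(z,h)\subseteq S$. For any unit vector $v$, some heavy cube then has a point $x$ with $\langle v,x-z\rangle\ge h$. That cube lies in $\{x:\langle v,x-z\rangle\ge0\}$, so $q_g(z)\ge t$.

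A point of depth less than $t$ thus lies outside $[-R,R]^r$, or in a cube which is not heavy, or in $S$ within distance $h$ of its boundary. The volume of the last set is at most $h$ times the surface area of $S$. By convexity this area is at most that of $[-R,R]^r$. Therefore
\[
P\{q_g(\xi_1)<t\}\le B/R+tN^r+2rBh(2R)^{r-1}.
\]
Let $t\to0$, then $N\to\infty$, then $R\to\infty$.\hfill$\square$

\section{Proofs of Results in Section \ref{sec:prop}}
The following observation is used to bound normalising constants from below. Let $\lambda$ be a finite measure on a set $G$. Let $Y_\theta\ge0$, $\theta\in G$, be jointly measurable functions on a space with a $\sigma$-finite measure $M$. Then
\begin{equation}\label{eq:fubini}
\sup_{\theta\in G}M(Y_\theta<c)\le\epsilon
\quad\Longrightarrow\quad
M\Big\{\int_GY_\theta\,\lambda(d\theta)<\frac c2\lambda(G)\Big\}\le2\epsilon .
\end{equation}
Indeed, on the latter set $\lambda\{\theta:Y_\theta<c\}>\lambda(G)/2$, and Fubini's theorem and Markov's inequality apply.

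\medskip
\noindent{\it Proof of Lemma \ref{lem:transfer}.}
Write $z_\theta=z_\theta(s_o)$. Condition first on $(\theta_o,s_o)$ and then on $s_o$. This gives
\begin{equation}\label{eq:num}
E\Big[\frac1{f_n(s_o)}\int_{A_n}U_{n,\theta}(z_\theta)\,d\mu_n\Big]
=E\Big[\frac1{f_n(s_o)}\int_{A_n}u_{n,\theta}(z_\theta)\,d\mu_n\Big]=Q_n\phi_n .
\end{equation}
The choice $A_n=\Theta$ shows that both normalising constants are almost surely finite.

Given $\epsilon>0$, use Lemma \ref{lem:rare} to choose $t$ with $P\{q_g(\xi_1)<t\}\le\epsilon$ on $\G$. Put $G=\{\theta:q_{n,\theta}(z_\theta)\ge t\}$. Then $E\,\Pi_n(G^c)=P(\theta_o\notin G)\le\epsilon$, so $\Pi_n(G)\ge1/2$ with probability at least $1-2\epsilon$. Since $g_{n,\theta}\le B$, we have $\mu_n\ge B^{-1}f_n(s_o)\Pi_n$ as measures. Apply Lemma \ref{lem:depth}(c) and \eqref{eq:fubini} conditionally on $s_o$, with $\lambda=\Pi_n$. For large $n$, with probability at least $1-4\epsilon$,
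\[
\frac1{f_n(s_o)}\int U_{n,\theta}(z_\theta)\,d\mu_n\ge\frac{c}{4B}.
\]
Lemma \ref{lem:depth}(b) gives a bound of the same form for $u_{n,\theta}$. Now apply Markov's inequality to \eqref{eq:num}.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:main}.}
(a) In the coordinates $(\theta,z)$, with $z=z_\theta(y)$, the measures $P_n$ and $Q_n$ have densities $g_{n,\theta}(z)$ and $u_{n,\theta}(z)$ with respect to $\pi\otimes\vol$. By Fatou's lemma we may take $g_\theta\in\G$. By (B3), Lemma \ref{lem:cont} and bounded convergence,
\begin{equation}\label{eq:L1}
g_{n,\theta}(z)\to g_\theta(z),\qquad u_{n,\theta}(z)\to u_{g_\theta}(z)\qquad\text{in }L^1(\pi\otimes\vol).
\end{equation}

Let $S_\theta$ be the convex set in (B3). Outside its closure the depth vanishes, and so does $u_{g_\theta}$. Around an interior point $z$ there is a ball on which $g_\theta>0$ almost everywhere. The probability of a half of this ball is a positive continuous function of the direction, so $q_{g_\theta}(z)>0$. Then $u_{g_\theta}(z)>0$ by Lemma \ref{lem:depth}(b). The boundary of $S_\theta$ is null. Hence the two limits in \eqref{eq:L1} define finite measures with the same null sets. Convergence in measure is the same for two such measures. Together with \eqref{eq:L1}, this shows that for all measurable $\psi_n:\Theta\times\R^r\to[0,1]$,
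\begin{equation}\label{eq:contig}
P_n\psi_n\to0\quad\Longleftrightarrow\quad Q_n\psi_n\to0 .
\end{equation}

Let $\psi_n(y)=\int\phi_n(\theta,y)\bar\Pi_n(d\theta)$, where $\bar\Pi_n$ is computed at $s_o=y$. Put $\psi_n(y)=1$ if its normalising constant is zero or infinite; such $y$ form a $Q_n$-null set. Since $\bar\Pi_n$ is the conditional law of $\theta$ given $y$ under $Q_n$, we have $Q_n\psi_n=Q_n\phi_n$. Also $P_n\psi_n=E\,\bar\Pi_n(A_n)$. Applying \eqref{eq:contig} twice,
\[
E\,\Pi_n(A_n)=P_n\phi_n\to0\iff Q_n\phi_n=Q_n\psi_n\to0\iff P_n\psi_n=E\,\bar\Pi_n(A_n)\to0 .
\]

(b) Write $Q_n^{(m)}$ to show the dependence on $m$. The function $\phi_n$ does not depend on $m$, and by \eqref{eq:contig}, $Q_n^{(m)}\phi_n\to0$ for each fixed $m>m_0$. A diagonal argument gives $m_n^*\to\infty$ with $\max_{m_0<m\le m_n^*}Q_n^{(m)}\phi_n\to0$. Lemma \ref{lem:transfer} gives the claim.

(c) Let $\hat\theta$ be a function of $s_o$ and of randomness independent of $(\theta_o,s_o)$. Given $s_o$, draw $\theta'$ from $\Pi_n$ independently of everything else. Then $(\hat\theta,\theta')$ and $(\hat\theta,\theta_o)$ have the same law. The triangle inequality gives the familiar bound
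\begin{equation}\label{eq:est}
E\,\Pi_n\{\dist(\theta,\theta_o)>2\epsilon\}\le2P\{\dist(\hat\theta,\theta_o)>\epsilon\},
\end{equation}
which holds for any measurable pseudo-metric. So (i) implies (ii).

Under (ii) there are $\epsilon_n\to0$ with $\Pi_n\{\dist(\theta,\theta_o)>\epsilon_n\}\to0$ in probability. Parts (a) and (b) then give (iii) for every $m>m_0$, and (iv) for all slowly diverging sequences. Finally, a draw from any consistent $\bar\Pi_n$ or $\hat\Pi_n$ is a consistent randomised estimator. Thus either form of (iii) or (iv) implies (i).\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:fixed}.}
By (C1), $1\le\lambda_n(\Theta_n(R))\le KR^D$. So (i) holds if and only if
$\alpha_n(R):=\lambda_n(A_n\cap\Theta_n(R))\to0$ for every $R\ge1$. Summing over the shells $2^jR<\Delta_n\le2^{j+1}R$ gives, for $\kappa>D$,
\begin{equation}\label{eq:dyadic}
\int_{\Delta_n>R}\Delta_n^{-\kappa}\,d\lambda_n\le CR^{D-\kappa}.
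\end{equation}
For $x\in\R^r$ put $z_\theta=x+\sm_n(\theta_o)-\sm_n(\theta)$ and $N(A,x)=\int_Ag_{n,\theta}(z_\theta)\,d\lambda_n$. Define $\bar N$ and $\hat N$ likewise from $u_{n,\theta}$ and $U_{n,\theta}$. Then $\Pi_n(A)=N(A,\xi_o)/N(\Theta,\xi_o)$, and similarly for the other two posteriors. The density of $\xi_o$ is at most $B$, and $P(|\xi_o|>T)\le B/T$. Fix $T\ge1$ and consider $|x|\le T$.

\emph{Equivalence of (i) and (iii).} Take $a=m/\{3(r+1)L\}$, so that $\kappa=p(1-1/a)>D$. If $\Delta_n(\theta)>2T$, then $|z_\theta|\ge\Delta_n(\theta)/2$, and so $q_{n,\theta}(z_\theta)\le\{2B/\Delta_n(\theta)\}^p$. Lemma \ref{lem:depth}(a) and \eqref{eq:dyadic} give
\begin{equation}\label{eq:up}
\bar N(A,x)\le C\lambda_n(A\cap\Theta_n(R))+CmR^{D-\kappa},\qquad R\ge2T .
\end{equation}
Next fix $R\ge1$. By (C2) there is a $t>0$ such that, for large $n$ and all $\theta\in\Theta_n(R)$, the part of $\Ball(0,R+T+1)$ on which $g_{n,\theta}<t$ has volume at most $v_r/4$. Each halfspace with $z_\theta$ on its boundary contains half of $\Ball(z_\theta,1)$, so
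\begin{equation}\label{eq:deep}
q_{n,\theta}(z_\theta)\ge tv_r/4,\qquad\theta\in\Theta_n(R).
\end{equation}
By Lemma \ref{lem:depth}(b), for large $n$,
\begin{equation}\label{eq:low}
\bar N(A,x)\ge c(R,T)\,\lambda_n(A\cap\Theta_n(R)).
\end{equation}
With $A=\Theta$, \eqref{eq:up} and \eqref{eq:low} place $\bar N(\Theta,x)$ between positive constants. Under (i), take $A=A_n$ in \eqref{eq:up} and let $n$, $R$ and $T$ tend to infinity in that order. This proves (iii). Conversely, take $T=2B$. By \eqref{eq:low}, $\bar\Pi_n(A_n)\ge c\,\alpha_n(R)$ with probability at least $1/2$, so (iii) implies (i).

\emph{Equivalence of (i) and (ii).} The integral of $g_{n,\theta}(z_\theta)$ over $|x|\le T$ is at most one. It is at most $\{2B/\Delta_n(\theta)\}^p$ when $\Delta_n(\theta)>2T$. Hence
\begin{equation}\label{eq:up2}
\int_{|x|\le T}N(A,x)\,dx\le\lambda_n(A\cap\Theta_n(R))+CR^{D-p},\qquad R\ge2T .
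\end{equation}
Given $R\ge1$ and $\epsilon>0$, (C2) and \eqref{eq:fubini} yield a $t>0$ such that, for large $n$ and every $A$,
\begin{equation}\label{eq:low2}
\vol\Big\{|x|\le T:\ N(A,x)<\frac t2\lambda_n(A\cap\Theta_n(R))\Big\}\le2\epsilon .
\end{equation}
Under (i), \eqref{eq:up2} shows that $N(A_n,\xi_o)\to0$ in probability. By \eqref{eq:low2} and \eqref{eq:up2}, $N(\Theta,\xi_o)$ is bounded away from zero in probability and is almost surely finite. This proves (ii).

If (i) fails, then $\alpha_n(R)\ge\alpha>0$ along a subsequence for some $R$. Take $T=1$. By \eqref{eq:low2}, \eqref{eq:up2} and (C2), there are $t$ and $C'$ such that, for large $n$ in the subsequence, each of
\[
N(A_n,x)\ge t\alpha/2,\qquad N(\Theta,x)\le C',\qquad g_{n,\theta_o}(x)\ge t
\]
fails on at most a quarter of the unit ball. So $\Pi_n(A_n)\ge t\alpha/(2C')$ with probability at least $tv_r/4$, and (ii) fails.

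\emph{Growing $m$.} Under (i), a diagonal argument gives $R_n\to\infty$ with $\alpha_n(R_n)\to0$. Choose a fixed $a$ with $\kappa=p(1-1/a)>D+\beta$. As $m_n\to\infty$, \eqref{eq:up} holds with this $\kappa$ for large $n$, and its constant does not depend on $m_n$. Therefore, uniformly in $|x|\le T$,
\[
E\hat N(A_n,x)\le C\alpha_n(R_n)+CR_n^{\beta+D-\kappa}\to0 .
\]
By \eqref{eq:deep} with $R=1$, Lemma \ref{lem:depth}(c) and \eqref{eq:fubini}, $\hat N(\Theta,x)$ is bounded away from zero in probability, uniformly in $|x|\le T$. By \eqref{eq:up} it is almost surely finite. Since $\xi_o$ is independent of the replications, letting $T\to\infty$ completes the proof.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:oracle}.}
Write $g=g_{n,\theta}$. For $\epsilon\in(0,1)$ and $p$ large enough, H\"older's inequality gives
\[
\int g^\epsilon\le\Big\{\int g\,(1+|z|)^p\Big\}^\epsilon\Big\{\int(1+|z|)^{-p\epsilon/(1-\epsilon)}\Big\}^{1-\epsilon}\le C_\epsilon .
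\]
The convex set $\{g>g(z)\}$ does not contain $z$, so it misses an open halfspace with $z$ on its boundary. Hence
\[
q_g(z)\le\int_{g\le g(z)}g\le C_\epsilon\,g(z)^{1-\epsilon}.
\]
Take $\epsilon=\eta/3$. For large $n$, Lemma \ref{lem:depth}(a) applies with $a=1/\epsilon$. As $g$ is bounded, it gives $u_g\le Cm_n\,g^{1-2\epsilon}$. Integrate with respect to $\pi\otimes\vol$ in the coordinates $(\theta,z)$ and use H\"older's inequality once more:
\[
Q_n\phi_n\le Cm_n\int(\phi_ng)^{1-3\epsilon}g^\epsilon
\le Cm_n(P_n\phi_n)^{1-3\epsilon}\Big(\int g^{1/3}\Big)^{3\epsilon}\le Cm_n\delta_n^{1-\eta}.
\]
The result follows from Lemma \ref{lem:transfer}.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:limit}.}
For $h\in L^1(\pi\otimes\vol)$ put
\[
T_nh(x)=\int b_n^r\,h\big(\theta,b_n\{x-\sm(\theta)\}\big)\,\pi(d\theta).
\]
Let $Th$ be the Lebesgue density of the image under $\sm$ of the measure $\{\int h(\theta,z)dz\}\pi(d\theta)$. It exists by the assumption on $\sm$. Both $T_n$ and $T$ are linear maps into $L^1(\R^r)$ of norm at most one. If $h(\theta,z)=h_1(\theta)h_2(z)$ with $h_2$ a probability density, then $T_nh$ is the convolution of $Th$ with $b_n^rh_2(b_n\cdot)$, and so $T_nh\to Th$ in $L^1$. Such products span a dense subspace. It follows that $T_nh_n\to Th$ in $L^1$ whenever $h_n\to h$.

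Write the two limits in \eqref{eq:L1} as $g_n\to g$ and $u_n\to u$, and let $X_n=s_o/b_n$. The density $T_ng_n$ of $X_n$ converges in $L^1$ to the density $Tg$ of $\sm(\theta_o)$. Moreover
\[
\bar\Pi_n(A)=\frac{T_n(1_Au_n)(X_n)}{T_nu_n(X_n)} .
\]
By Lemma \ref{lem:cont} and the proof of Theorem \ref{thm:main}, $W$ is bounded and $\pi$-almost surely positive. So $Tu>0$ almost everywhere on $\{Tg>0\}$. Put $\Psi=T(1_Au)/Tu$, with $\Psi=0$ where $Tu=0$. We obtain $\bar\Pi_n(A)-\Psi(X_n)\to0$ in probability.

Given $\epsilon>0$, choose a continuous $\Psi'$ with values in $[0,1]$ and $E|\Psi-\Psi'|(\sm(\theta_o))<\epsilon$. By convergence in total variation, $E|\Psi-\Psi'|(X_n)<\epsilon$ for large $n$. Also $X_n=\sm(\theta_o)+\xi_o/b_n\to\sm(\theta_o)$ in probability. Hence $\Psi(X_n)\to\Psi(\sm(\theta_o))$ in probability, and this is the stated ratio of conditional expectations. The same argument with $g$ in place of $u$ gives the limit of $\Pi_n(A)$.

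Finally, suppose $g_\theta(z)=\tau^{-r}g_*(z/\tau)$ with $\tau=\tau(\theta)$. As in \eqref{eq:scale}, $u_{g_\theta}(z)=\tau^{\gamma r}u_{g_*}(z/\tau)$, so $W(\theta)\propto\tau^{(1+\gamma)r}$. Since $H(\theta)-r\log\tau$ is constant, the last claim follows.\hfill$\square$

\end{document}
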